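# Completeness of Convex Polyhedra for Single-Mode Affine Flows with Infinitesimals

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kido, Chaudhuri and Hasuo analyze hybrid systems by writing a flow as a loop with an infinitesimal step $\mathtt{dt}$ and searching for a polyhedral invariant. We ask what is lost by the restriction to polyhedra. Consider a single affine flow, updated simultaneously in all variables, with an open polyhedral guard, polyhedral inputs and a polyhedral initial set. We prove that if an internal convex invariant lies in a given finite union of polyhedra, then so does an invariant defined by finitely many real linear inequalities. If there is no guard and the specification is one polyhedron, such an invariant exists exactly when the program is safe. No stability, boundedness or safety margin is assumed. The proof extends Soittola's theorem, up to binomial averaging, from one rational series to arbitrary linear systems of power series with polynomial coefficients. Completeness fails for two modes, for sequential updates, and for a fixed real step.

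## 1 Introduction

The language $\mathrm{While}^{\mathtt{dt}}$ of Suenaga and Hasuo [15] describes continuous dynamics without differential equations. A flow becomes a loop that advances by an infinitesimal amount $\mathtt{dt}$, and nonstandard analysis gives the loop its meaning. Kido, Chaudhuri and Hasuo [10] carried the polyhedral analysis of Cousot and Halbwachs [5] over to this language and proved it sound.

They also observed that the transferred domain ${}^*\mathbb{CP}_n$ contains more than an analyzer can store: its members may have hyperfinitely many facets, and so can follow a curved boundary. They proposed ellipsoids as one way to gain precision. This raises a question of *completeness*. Can a curved invariant prove something about a flow that no finite polyhedron can? For ordinary loops it can.

**Example 1.1.** Let $Q$ be the rotation of the plane by one radian, and iterate $x:=x+h(Qx-x)$ from $(1,0)$. For $h=1$ the unit disk is an invariant inside $[-2,2]^2$. No polygon is an invariant, because a vertex farthest from the origin would have an infinite orbit of such vertices. For $0<h<1$ the update is a strict contraction, and a sufficiently fine polygon around the disk works.

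Here polyhedra catch up because a shorter step makes the loop contract. We show that they also catch up when the flow is unstable, is cut off by a guard, or converges to the boundary of the specification.

**Contribution.** We study loops

$$\mathtt{while}\ x\in D\ \mathtt{do}\ \ x:=x+\mathtt{dt}\cdot(Ax+u),\qquad u\in U, \tag{1}$$

with an open polyhedral guard $D$, a polyhedron $U$ of inputs and a polyhedral initial set. Such a loop models one mode of an affine hybrid automaton. The specification is a finite union of polyhedra.

- If a convex invariant proves the specification for one real step, a polyhedron proves it for any strictly smaller step (Thm. 4.3).
- For the step $\mathtt{dt}$, finite real polyhedra therefore prove everything that internal convex sets prove. For an unguarded loop and a single polyhedron as specification, they prove every true instance (Thm. 4.4).

Both results come from a theorem on power series. If a linear system with polynomial coefficients has a nonnegative solution, then after binomial averaging it has a solution generated by a finite nonnegative matrix (Thm. 4.1). The given solution may be irrational or divergent. We do not claim that any particular widening finds the invariant.

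**Related Work.** Without guards and inputs, completeness follows in essence from Soittola's theorem [14], or from O'Cinneide's characterization of phase-type distributions [13]. Maier [11] connected these two results. We take from this literature both binomial averaging and the correspondence between nonnegative realizations and polyhedral cones. In that setting the series is given and is already rational. Guards and inputs make it an unknown of an underdetermined system, which is the case solved here.

The link between Euler steps and invariant polyhedra is classical in control theory. Blanchini [3] surveys the approximation of contractive sets by polytopes. Horváth, Song and Terlaky [7] study the steps that preserve a given invariant set. Bournez [4] obtains polynomial certificates common to many Euler steps, assuming a reserve against disturbances. Our theorems need neither contraction nor a reserve. For programs with general control flow, the existence of polyhedral invariants is undecidable [12].

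Termination of linear-constraint loops over the reals was settled recently [1, 9, 16]. In particular, a nonterminating loop has a polyhedral recurrent set *somewhere* [9]. We need one through a *prescribed* state, which need not exist unless the loop is slowed down (Thm. 4.2). One step of our proof replaces series by rational functions with the same limits at a singularity; this device also appears in [1].

Imada et al. [8] give sufficient conditions for traces to be independent of the chosen infinitesimal. Thm. 4.4 gives such independence for convex provability of (1).

**Organization.** §2 works through an example, and §3 fixes notation. §4 states the results, and §5 shows where they stop. Proofs are deferred to the appendices.

## 2 Leading Example: Height of a Thrown Ball

A ball starts at height $p=0$ with velocity $v=1$ and obeys $\dot p=v$, $\dot v=-1$. Its greatest height is $1/2$. We want to prove $p\le b$ for a real number $b$.

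### 2.1 Analysis with a Real Step

Let $h=1/N$ and iterate $(p,v):=(p+hv,\,v-h)$. The greatest height is now $b_N=(1+h)/2$, reached after $N$ steps. Pulling the inequality $b_N-p\ge0$ back through $j$ steps gives

$$\ell_j(p,v)=b_N-p-jhv+h^2j(j-1)/2\ \ge 0 .$$

This infinite family closes up, since $\ell_{N+1}=\ell_N+h(1-v)$. Hence the inequalities $\ell_0,\dots,\ell_N\ge0$ and $v\le1$ define an invariant $P_N$. By convexity, $P_N$ is also an invariant for every smaller step.

### 2.2 Analysis with an Infinitesimal Step

Let $\mathtt{dt}=1/\omega$ for an infinite hypernatural $\omega$, as in [10]. The program reaches the height $(1+\mathtt{dt})/2$, so it violates $p\le 1/2$, although the differential equation satisfies this bound. For every real $b>1/2$, some $P_N$ proves $p\le b$. Thus polyhedra prove exactly the real bounds that the program satisfies.

In general the pulled-back inequalities do not close up. With a guard they are not even uniquely determined. The task is to replace an infinite family of them by a finitely generated one.

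## 3 Preliminaries

### 3.1 Flow Loops and Their Invariants

A *polyhedron* is a finite intersection of closed half-spaces. An *open polyhedron* is a finite intersection of open half-spaces. Either may be unbounded or the whole space.

**Definition 3.1 (flow loop).** A *flow loop* consists of a real $n\times n$ matrix $A$, an open polyhedron $D$, a nonempty polyhedron $U$ and an initial polyhedron $X_0$, all three in $\mathbb R^n$. It is *unguarded* if $D=\mathbb R^n$. For $h>0$, an *$h$-invariant* is a set $C\supseteq X_0$ such that

$$x+h(Ax+u)\in C\qquad\text{for all }x\in C\cap D,\ u\in U .$$

The least $h$-invariant is the reachable set $\mathrm{Reach}(h)$.

The assignment in (1) is simultaneous, and $u$ is chosen afresh in each iteration. If $U$ is a point, the loop is a $\mathrm{While}^{\mathtt{dt}}$ program, written with scratch variables. A convex $h$-invariant is an $h'$-invariant whenever $0<h'\le h$.

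### 3.2 Nonstandard Analysis

We use only the transfer principle: a sentence with bounded quantifiers holds if and only if its $*$-transform holds [10, §3.3]. Transferring Def. 3.1 defines $\mathtt{dt}$-invariants. The collecting semantics at the loop head is ${}^*\mathrm{Reach}(\mathtt{dt})$, the set of states reached in hypernaturally many steps.

An *internal convex set* is a member of the $*$-transform of the family of all convex subsets of $\mathbb R^n$. Examples are the members of ${}^*\mathbb{CP}_n$ and ellipsoids with hyperreal coefficients.

### 3.3 Power Series

All series have real coefficients. We write $S[k]$ for the coefficient of $z^k$ in $S$. A series is *nonnegative* if all its coefficients are, and *positive* if they are all strictly positive. It is *$\mathbb R_+$-rational* if $S[k]=cQ^ke$ for a square matrix $Q$ and vectors $c,e$ with nonnegative entries.

**Theorem 3.2 (Soittola [14]; see [2, Ch. 8]).** *A nonnegative rational series with exactly one pole of least modulus, of any multiplicity, is $\mathbb R_+$-rational.*

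For $0<\theta<1$ put $\varphi_\theta(z)=\theta z/(1-(1-\theta)z)$. *Binomial averaging* is the bijection $\Lambda_\theta$ of $\mathbb R[[z]]$ given by

$$\Lambda_\theta S=\frac{S(\varphi_\theta(z))}{1-(1-\theta)z},\qquad (\Lambda_\theta S)[k]=\sum_j\binom kj\theta^j(1-\theta)^{k-j}S[j].$$

It satisfies $\Lambda_\theta\Lambda_{\theta'}=\Lambda_{\theta\theta'}$. It preserves $\mathbb R_+$-rationality, since it replaces $Q$ by $(1-\theta)\mathrm{Id}+\theta Q$.

## 4 Completeness of Convex Polyhedra

### 4.1 Linear Systems of Power Series

The technical core is the following theorem.

**Theorem 4.1.** *Let $N$ be a matrix and $r$ a vector over $\mathbb R[z]$. Suppose that $NS=r$ has a solution in nonnegative formal power series. Then for every $\theta\in(0,1)$ it has a solution $S'$ in power series such that every component of $\Lambda_\theta S'$ is $\mathbb R_+$-rational.*

The difficulty is that truncating the free components of $S$ creates errors in the other components. These may have arbitrarily small coefficients, so even small errors can destroy nonnegativity.

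### 4.2 Recurrent Cones

A *run* of a relation $R$ is an infinite sequence with $(x_k,x_{k+1})\in R$ for all $k$. A *recurrent set* [6] is a set in which every state has a successor in the set.

**Theorem 4.2.** *Let $R\subseteq\mathbb R^d\times\mathbb R^d$ be a polyhedral cone with a run from $x_0$, and let $\theta\in(0,1)$. Then there is a polyhedral cone $K\ni x_0$ such that for every $x\in K$ some $x'$ satisfies*

$$(x,x')\in R\qquad\text{and}\qquad(1-\theta)x+\theta x'\in K .$$

### 4.3 From Convex to Polyhedral Invariants

We apply Thm. 4.2 to runs whose states are inequalities, such as the $\ell_j$ of §2.

**Theorem 4.3.** *Fix a flow loop and a finite union $\Sigma$ of polyhedra. Suppose that $\Sigma$ contains a convex $h$-invariant. Then for every $\theta\in(0,1)$ there is a polyhedron $P\subseteq\Sigma$ that is an $h'$-invariant for all $0<h'\le\theta h$. If $X_0$ meets $D$, then $P$ can be chosen to remain so when $D$ is replaced by its closure.*

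The last sentence matters for analyzers that relax strict tests. Example 1.1 shows that $\theta=1$ cannot be allowed. With an infinitesimal step, the loss of the factor $\theta$ disappears.

**Theorem 4.4 (completeness).** *Fix a flow loop, a finite union $\Sigma$ of polyhedra, and a positive infinitesimal $\mathtt{dt}$. The following are equivalent.*

1. *Some internal convex $\mathtt{dt}$-invariant lies in ${}^*\Sigma$.*
2. *There is a real polyhedron $P\subseteq\Sigma$ such that ${}^*P$ is an invariant for every positive infinitesimal step.*

*If the loop is unguarded and $\Sigma$ is a polyhedron, they are also equivalent to:*

3. *The program is safe, that is, ${}^*\mathrm{Reach}(\mathtt{dt})\subseteq{}^*\Sigma$.*

For these problems, then, an invariant needs neither hyperfinitely many facets nor coefficients involving $\mathtt{dt}$.

**Corollary 4.5.** *There is a procedure that, given a flow loop and $\Sigma$ with rational data, halts exactly when condition 1 holds. It then returns a polyhedron as in condition 2, with real algebraic coefficients.*

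## 5 Limits of Completeness

The two structural restrictions in (1) cannot be dropped. Take $\mathtt{dt}=[(1,\frac12,\frac13,\dots)]$, as in [10].

**Proposition 5.1.** *For each loop body below, ${}^*\Sigma$ contains an internal convex invariant but no invariant from ${}^*\mathbb{CP}_n$.*

*(a) Sequential updates: $x:=x+\mathtt{dt}\cdot y;\ y:=y-\mathtt{dt}\cdot x$, with $X_0=\{(1,0)\}$ and $\Sigma=[-2,2]^2$.*

*(b) Two modes: if $s<0$, multiply $p,q$ by $1-\mathtt{dt},\ 1+3\mathtt{dt}$ respectively, and otherwise by $1+3\mathtt{dt},\ 1-\mathtt{dt}$. Here $X_0=\{p=q=1\}$ with $s$ arbitrary, and $\Sigma=\{p+q\ge1\}$.*

Nor can safety of the program be replaced by safety of the differential equation, as the bound $p\le1/2$ in §2 shows.

## 6 Conclusions and Future Work

On a single affine flow with polyhedral data and simultaneous updates, no domain of internal convex sets can prove more than finite real polyhedra. Curved invariants can help once there are two modes or sequential updates.

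The proof gives no bound on the number of facets. For rational data, a computable bound would turn Cor. 4.5 into a decision procedure. We also leave open which classes of programs with several modes retain completeness.

## A Appendix: Omitted Proofs

This appendix uses Thm. 4.1, which is proved in Appendix B.

### A.1 Proof of Thm. 4.2

Write $R=\{(G_0s,G_1s)\mid s\ge0\}$. Choose $S[k]\ge0$ with $(x_k,x_{k+1})=(G_0S[k],G_1S[k])$. Then $(G_0-zG_1)S=x_0$.

Let $S'$ be given by Thm. 4.1, and put $G_\theta=(1-\theta)G_0+\theta G_1$. Since

$$G_0-zG_\theta=(1-(1-\theta)z)\,(G_0-\varphi_\theta(z)G_1),$$

we have $(G_0-zG_\theta)\Lambda_\theta S'=x_0$. A direct sum of representations gives $(\Lambda_\theta S')[k]=\Gamma Q^ke$ with $\Gamma,Q,e$ nonnegative. Comparing coefficients yields $G_0\Gamma e=x_0$, and $G_0\Gamma Qy=G_\theta\Gamma y$ for all $y$ in $V=\mathrm{span}\{Q^ke\mid k\ge0\}$.

The cone $V_+=\{y\in V\mid y\ge0\}$ is polyhedral, contains $e$, and is mapped into itself by $Q$. Take $K=G_0\Gamma V_+$. For $x=G_0\Gamma y$ with $y\in V_+$, take $x'=G_1\Gamma y$. ∎

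### A.2 Proof of Thm. 4.3

Let $C\subseteq\Sigma$ be the convex $h$-invariant. If $X_0\cap D=\emptyset$, take $P=X_0$. Otherwise $C$ meets $D$.

The complement of $\Sigma$ is a finite union of open convex sets. Each is separated from $C$ by an affine function that is nonnegative on $C$ and negative on that set. Invariants are closed under intersection, so we may assume $\Sigma=\{\ell_0\ge0\}$ with $\ell_0$ affine.

Let $R$ consist of the pairs $(\ell,\ell')$ of affine functions such that

$$\ell\ge0\text{ on }X_0,\qquad \ell(x+h(Ax+u))\ge\ell'(x)\ \text{ for all }x\in\overline D,\ u\in U.$$

These conditions can be checked on finitely many generators of $X_0$ and $\overline D\times U$. Hence $R$ is a polyhedral cone.

*Claim: if $\ell\ge0$ on $C$, then $(\ell,\ell')\in R$ for some $\ell'$ with $\ell'\ge0$ on $C$.*

The function $\phi(x)=\inf_{u\in U}\ell(x+h(Ax+u))$ is nonnegative on the nonempty set $C\cap D$. It is therefore finite and affine. The open convex set $O=\{(x,t)\mid x\in D,\ t>\phi(x)\}$ is disjoint from $C\times(-\infty,0]$. Separation gives a number $\beta$ and an affine function $\alpha$ with $\beta t>\alpha(x)$ on $O$ and $\beta t\le\alpha(x)$ on $C\times(-\infty,0]$.

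Since $t$ is unbounded above on $O$, we have $\beta\ge0$. If $\beta=0$, then $\alpha<0$ on $D$ and $\alpha\ge0$ on $C$, which is impossible. So $\ell'=\alpha/\beta$ is nonnegative on $C$ and at most $\phi$ on $\overline D$. This proves the claim.

By the claim, $R$ has a run from $\ell_0$. Let $K$ be given by Thm. 4.2, and put

$$P=\{x\mid \ell(x)\ge0\text{ for all }\ell\in K\}.$$

This is a polyhedron with $X_0\subseteq P\subseteq\Sigma$. Let $x\in P\cap\overline D$, $u\in U$ and $\ell\in K$, and take $\ell'$ as in Thm. 4.2. Then

$$\ell(x+\theta h(Ax+u))=(1-\theta)\ell(x)+\theta\,\ell(x+h(Ax+u))\ge((1-\theta)\ell+\theta\ell')(x)\ge0 .$$

So $P$ is a $\theta h$-invariant for the closed guard. Smaller steps follow by convexity. ∎

### A.3 Proofs of Thm. 4.4 and Cor. 4.5

Condition 1 implies the $*$-transform of the sentence "for some $h>0$, $\Sigma$ contains a convex $h$-invariant". By transfer the sentence holds. Thm. 4.3 gives a polyhedron $P\subseteq\Sigma$ that is an invariant for all steps in $(0,h/2]$. Transferring this fact gives condition 2.

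Condition 2 clearly implies 1 and 3. For an unguarded loop, the convex hull of $\mathrm{Reach}(h)$ is an $h$-invariant, because each map $x\mapsto x+h(Ax+u)$ is affine. If $\Sigma$ is convex and contains $\mathrm{Reach}(h)$, it contains this hull. By transfer, 3 implies 1.

For the corollary, run through $m=1,2,\dots$ and decide whether, for some $h>0$, $\Sigma$ contains an $h$-invariant given by $m$ inequalities. This is a first-order sentence over the real field. By Tarski's theorem it is decidable, and an algebraic witness can be computed when it holds. By convexity and transfer, a witness satisfies condition 2. The first paragraph shows that one exists under condition 1. ∎

### A.4 Proof of Prop. 5.1

By transfer it suffices to treat the steps $h=1/N$ with $N\ge2$.

(a) The update preserves the form $x^2+hxy+y^2$, so the ellipse $x^2+hxy+y^2\le1$ is an invariant inside $\Sigma$. With respect to this form, the update is a rotation by an angle $\alpha$ with $2\cos\alpha=2-1/N^2$. This number is not an algebraic integer, so the rotation has infinite order. The argument of Example 1.1 excludes polygons.

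(b) Since $(1-h)(1+3h)\ge1$, the convex set $\{p>0,\ pq\ge1\}$ is an invariant inside $\Sigma$. A polyhedral invariant contains the line $X_0$. It therefore has the form $P'\times\mathbb R$, with $P'$ preserved by both branches. The projection of $P'$ to the $p$-axis is closed and contains every $(1-h)^k$, so $P'$ contains a point $(0,q)$. Iterating the second branch and taking the limit gives $(0,0)\in P'$, which violates $p+q\ge1$. ∎

## B Appendix: Proof of Thm. 4.1

### B.1 Tame Series

"Radius" means radius of convergence. Call a series *tame* if it is positive, has a radius $\rho\in(0,\infty)$, and extends meromorphically to a larger disk in which $\rho$ is its only pole. By Thm. 3.2, tame rational series are $\mathbb R_+$-rational.

**Lemma B.1.** *Let $S$ be tame with radius $\rho$. If $\delta$ is analytic near the disk $|z|\le\rho$ and small enough on it, then $S+\delta$ is tame with radius $\rho$.*

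*Proof.* The pole and positivity give $S[k]\ge c\rho^{-k}$ for all $k$, for some $c>0$. Apply Cauchy's estimate to $\delta$. ∎

**Lemma B.2.** *Let $p_1,\dots,p_m$ be polynomials, each either zero or with positive lowest coefficient.*

*(i) If $p_i\neq0$ has order $e_i$ at $0$ and $C$ is large, then $p_i/(1-Cz)$ is nonnegative. For some $c>0$ its $k$-th coefficient is at least $cC^k$ for all $k\ge e_i$.*

*(ii) If the formal series $F_i$ are nonnegative and $\sum p_iF_i$ has positive radius, then so does each $F_i$ with $p_i\ne0$.*

*Proof.* For $k\ge e_i$ the coefficient in (i) is $C^{k-e_i}(p_i[e_i]+O(1/C))$, uniformly in $k$. For (ii), divide the sum by $1-Cz$ and use (i). ∎

We use two theorems of the alternative, valid for a matrix $B$ over any ordered field. Inequalities are componentwise.

- **Gordan:** either $Ba>0$ for some $a$, or $p^\top B=0$ for some nonzero $p\ge0$.
- **Stiemke:** either $Ba\ge0$ and $Ba\ne0$ for some $a$, or $p^\top B=0$ for some $p>0$.

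The field will be $\mathbb R(z)$, ordered by the sign just to one side of a given point. Multiplying by the square of a denominator makes $a$ or $p$ polynomial.

The next proposition treats the components that share one radius. It is proved in §B.3.

**Proposition B.3.** *Let $B$ be a polynomial matrix of full column rank $d\ge1$, whose nonzero maximal minors have no zero on the unit circle except possibly $1$. Let $f$ be analytic in a disk of radius greater than $1$, except for a possible pole at $1$. Let $u$ be analytic in the unit disk, and suppose that every component of $S=f+Bu$ is positive with radius $1$.*

*Then $u$ can be approximated, locally uniformly in the unit disk, by series $u'$ with the following property. Each component of $f+Bu'$ is tame or equal to the corresponding component of $S$, and at least one is tame.*

Here approximation means that, for any $r<1$, we can make $u'$ analytic near $|z|\le r$ and arbitrarily close to $u$ there.

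### B.2 Reduction to Prop. B.3

**Step 1: normalization.** Delete the zero components of $S$ and their columns. Then delete redundant equations, so that $N$ has full row rank. It suffices to prove the theorem for all but finitely many $\theta$, since a further averaging decreases $\theta$.

Substitute $\varphi_\theta$ for $z$ and clear the powers of $1-(1-\theta)z$ from the denominators. This gives a polynomial system whose solutions are exactly the averages of the old solutions.

By nonnegativity, a component of radius $\rho$ acquires the radius $\rho_\theta$ given by $1/\rho_\theta=1-\theta+\theta/\rho$. In particular $\rho_\theta$ is finite. A root $z\neq0$ of a nonzero maximal minor of the new matrix satisfies $1/z=1-\theta+\theta\lambda$, where $\lambda$ lies in a finite set independent of $\theta$. For $\mu=1/\rho<\infty$, such a root has modulus $\rho_\theta$ only if

$$2(1-\theta)\operatorname{Re}\lambda+\theta|\lambda|^2=2(1-\theta)\mu+\theta\mu^2 .$$

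Unless $\lambda=\mu$, this holds for at most one $\theta$, which we exclude.

Each averaged component is a power of $z$ times a positive series. Move that power into the matrix. Rename the resulting system $NS=r$, and let $\Delta$ be the product of the nonzero maximal minors of $N$. We have arranged the following.

> (∗) Every $S_i$ is positive with finite radius $\rho_i$. If $\rho_i>0$, then $\Delta$ has no zero on $|z|=\rho_i$ except possibly $\rho_i$.

It remains to find a solution whose components are tame and rational.

**Step 2: free coordinates.** Fix any ordering of the coordinates. Let $\mathcal B$ consist of those coordinates that, on $\ker N$, are not $\mathbb R(z)$-linear combinations of earlier ones. The solutions are then parametrized as

$$S=p+MS_{\mathcal B},$$

where $M_{il}=0$ if $l$ comes after $i$. By Cramer's rule, $\Delta p$ and $\Delta M$ are polynomial. Each nonzero minor of $M$ is, up to sign, a ratio of maximal minors of $N$.

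**Step 3: making all components tame.** We repeatedly increase the number of tame components, without changing any component that remains non-tame. Thus (∗) continues to apply to the non-tame components.

Let $\rho$ be the least radius of a non-tame component. Let $I$ index the non-tame components of radius $\rho$. Let $J$ index the components of smaller radius, which are all tame. Call the other components *frozen*. Apply Step 2 with the frozen coordinates first, then $I$, then $J$.

Write $S_{\mathcal B\cap I}=u_0+\Delta u$ with $u_0$ polynomial. If $\rho>0$, Hermite interpolation at the zeros of $\Delta$ in $|z|<\rho$ makes $u$ analytic in that disk. If $\rho=0$, we require only that $u$ be a formal power series.

Let $\widehat B$ consist of the columns of $\Delta M$ indexed by $\mathcal B\cap I$, and let $B$ consist of its rows in $I$. Then

$$S_I=f+Bu,$$

where $f$ is an affine combination of frozen components, with rational coefficients whose denominators divide $\Delta$. For any power series $u'$, the vector $S+\widehat B(u'-u)$ is a solution with the same frozen components.

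*Case $\rho>0$.* The function $f=S_I-Bu$ is analytic for $|z|<\rho$. By (∗) and the definition of frozen components, it extends to a larger disk with at most a pole at $\rho$. The matrix $B$ has at least one column, since otherwise $S_I=f$ would be tame. It has full column rank, and its nonzero maximal minors vanish only at zeros of $\Delta$. Rescale $z$ by $\rho$ and apply Prop. B.3. By Lem. B.1, a close enough approximation keeps the components in $J$ tame.

*Case $\rho=0$.* Now $J=\emptyset$ and $f$ has positive radius. Order $\mathbb R(z)$ by the sign for small $z>0$. If $p^\top B=0$ with $p\ge0$ nonzero, then $p^\top S_I=p^\top f$, contradicting Lem. B.2(ii). So Gordan's theorem gives a polynomial vector $a$ with $Ba>0$.

Let $e$ be the largest order at $0$ of a component of $Ba$, and put

$$u'=\sum_{k<e}u[k]z^k+\frac{La}{1-Cz}.$$

Choose $C$ so large that Lem. B.2(i) applies and $f$ has radius greater than $1/C$. The coefficients of $f+Bu'$ below $e$ are at least those of $S_I$. For large $L$ all its other coefficients are positive too. So all its components are tame.

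**Step 4: making all components rational.** All components are now tame. Choose $r_i$ greater than the radius of $S_i$, so that $S_i$ is meromorphic with one pole near $|z|\le r_i$. Apply Step 2 in order of decreasing $r_i$. Then $M_{il}\ne0$ implies $r_l\ge r_i$.

For $l\in\mathcal B$, subtract the principal part and an interpolating polynomial to write $S_l=s_l+\Delta u_l$. Here $s_l$ is rational and $u_l$ is analytic near $|z|\le r_l$. Replace each $u_l$ by a long Taylor polynomial. The resulting solution is rational. Its $i$-th component differs from $S_i$ by a function that is analytic near $|z|\le r_i$ and arbitrarily small there. By Lem. B.1 it is tame. ∎

### B.3 Proof of Prop. B.3

Put $w=1-z$, and order $\mathbb R(z)$ by the sign for small $w>0$.

Suppose first that $v=Ba$ is nonzero and $v\ge0$ for some polynomial vector $a$. Take $u'=u+\varepsilon a/(1-z/\rho')$ with $\rho'<1$ close to $1$. If $v_i\ne0$, the coefficients of $v_i/(1-z/\rho')$ are eventually $v_i(\rho')(\rho')^{-k}>0$. For small $\varepsilon>0$ these components become tame, and the others do not change.

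Otherwise Stiemke's theorem gives $p>0$ with $p^\top S=p^\top f$. Hence each $S_i(z)$ is bounded by a power of $1/w$ as $z\uparrow1$. In this case we make every component tame. We find the scale of each component, construct two reference solutions, and pass slowly from $S$ to them.

**Step 1: exponents.** For $j\le0$ put $S_i^{(j)}=w^{-j}S_i$. For $j\ge0$, if $S_i^{(j)}(1)<\infty$, put

$$S_i^{(j+1)}=\bigl(S_i^{(j)}(1)-S_i^{(j)}\bigr)/w .$$

Its coefficients are the tail sums of those of $S_i^{(j)}$, so they are positive and tend to $0$. For $j\ge0$ we have $S_i^{(j)}(1)=\sum_k\binom kjS_i[k]$ and

$$S_i=\sum_{l<j}S_i^{(l)}(1)(-w)^l+(-w)^jS_i^{(j)}. \tag{2}$$

Call an integer vector $(j_i)$ *admissible* if every $Y_i=wS_i^{(j_i)}$ is defined and bounded on $[0,1)$. Sufficiently negative vectors are admissible. If $S_i^{(j_i)}$ is itself bounded, then $j_i$ can be raised by one.

For an admissible vector let $I_-=\{i\mid j_i\le0\}$ and $I_+=\{i\mid j_i>0\}$. Put $\sigma_i=w^{j_i}$ on $I_-$ and $\sigma_i=(-w)^{j_i}$ on $I_+$. Then $S_i=\pi_i+\sigma_iY_i/w$, where $\pi_i$ is a polynomial that is zero for $i\in I_-$. Thus

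$$Y=F+\widetilde Bu,\qquad \widetilde B=\mathrm{diag}(w/\sigma_i)\,B,$$

with $F$ meromorphic at $1$.

Let $\mathcal B_0$ be a set of $d$ rows whose minor in $\widetilde B$ has least order at $1$. By Cramer's rule, $\Pi=\widetilde B\widetilde B_{\mathcal B_0}^{-1}$ is regular at $1$. We have

$$Y=H+\Pi Y_{\mathcal B_0},\qquad H=F-\Pi F_{\mathcal B_0}. \tag{3}$$

The meromorphic function $H$ is bounded as $z\uparrow1$, so it is regular at $1$ too. Put $\mathcal L=H(1)+\Pi(1)\mathbb R^d$. Let $y^0$ be a limit point of $Y(z)$ as $z\uparrow1$. Then $y^0\in\mathcal L$, $y^0\ge0$, and $y_i^0=0$ on $I_+$.

*Claim: for some admissible vector, $\mathcal L$ contains a point $y^1>0$.*

Suppose that $\mathcal L$ has no such point. Separation gives a nonzero real vector $a\ge0$ with $a^\top y\le0$ on $\mathcal L$. Since $\mathcal L$ is affine and contains $y^0$, we get $a^\top y=0$ on $\mathcal L$. Hence $a^\top H(1)=0$ and $a^\top\Pi(1)=0$. By (3), $a^\top Y=O(w)$. So $S_i^{(j_i)}$ is bounded whenever $a_i>0$. Raise these $j_i$ and repeat.

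Suppose that this never stops, and let $I_\infty$ be the set of indices raised infinitely often. Put $t=z-1$, order $\mathbb R(z)$ by the sign for small $t>0$, and apply Gordan's theorem to the rows $I_\infty$ of $B$. There are two cases.

- Some nonzero $p\ge0$ supported on $I_\infty$ satisfies $p^\top B=0$. By (2), each $S_i$ with $i\in I_\infty$ has the asymptotic expansion $\sum_lS_i^{(l)}(1)t^l$ as $z\uparrow1$. Apply Lem. B.2(ii) to the expansion of $p^\top S=p^\top f$. It shows that one of these series converges at some $t>0$. Its value is $\sum_kS_i[k](1+t)^k$, contradicting the radius $1$.

- Some $v=Bb$ is positive on $I_\infty$. Pass to a stage after which only indices in $I_\infty$ are raised, and at which they all lie in $I_+$. Multiply $b$ by an even power of $w$ so that $\tilde v=\widetilde Bb$ is regular at $1$. Since $\tilde v=\Pi\tilde v_{\mathcal B_0}$, we have $a^\top\tilde v(1)=0$. On $I_\infty$ we have $\tilde v_i=-v_i/t^{j_i-1}$, so $\tilde v_i(1)\le0$. Hence $\tilde v_i(1)=0$ whenever $a_i>0$, and $\tilde v$ stays regular when these $j_i$ are raised. By induction, $v_i$ vanishes to infinite order for $i\in I_\infty$, contradicting $v_i\neq0$.

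This proves the claim. Fix such an admissible vector.

**Step 2: reference solutions.** For $\nu=0,1$, truncate the Laurent series of $\widetilde B_{\mathcal B_0}^{-1}(y^\nu_{\mathcal B_0}-F_{\mathcal B_0})$ at a high power of $w$. This gives $\bar u^\nu\in\mathbb R[z,1/w]^d$ such that $Y^\nu=F+\widetilde B\bar u^\nu$ is regular at $1$ with value $y^\nu$.

Let $q$ be the product of the nonzero maximal minors of $B$, with all factors $w$ removed. It has no zero on the unit circle. By Hermite interpolation, add to $\bar u^0$ a polynomial multiple of a high power of $w$ so that

$$\xi=(u-\bar u^0)/q$$

is analytic in the unit disk.

Put $\bar S^\nu=f+B\bar u^\nu$, so that $\bar S_i^\nu=\pi_i+\sigma_iY_i^\nu/w$. This function is analytic beyond the unit circle except possibly at $1$, and it is regular at $1$ for $i\in I_+$. Thus, for some $\lambda<1$,

$$\bar S^\nu_i[k]=\frac{y_i^\nu\,k^{-j_i}}{(-j_i)!}+O(k^{-j_i-1})\quad(i\in I_-),\qquad \bar S^\nu_i[k]=O(\lambda^k)\quad(i\in I_+). \tag{4}$$

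Let $g=B\xi$ and $G_i=g_i/\sigma_i$. Then $qg=S-\bar S^0$ and $G=\Pi G_{\mathcal B_0}$. We have

$$\sum_{k\le T}|g_i[k]|=O(T^{1-j_i})\quad(i\in I_-), \tag{5}$$

$$\sum_k(k+1)^{j_i-1}|g_i[k]|<\infty\quad\text{and}\quad G_i[k]\to0\quad(i\in I_+). \tag{6}$$

To see this, first consider $qg$ and $qG$ in place of $g$ and $G$. For (5), use (4) and $\sum_{k\le T}S_i[k]=O(S_i(1-1/T))$. For (6), use (4), the finiteness of $S_i^{(j_i-1)}(1)$, and $qG_i=S_i^{(j_i)}-Y_i^0/w$. The last term is analytic beyond the unit circle because $y^0_i=0$.

Division by $q$ convolves the coefficients with the Laurent coefficients of $1/q$ on an annulus around the unit circle. These decay exponentially in both directions, so (5) and (6) are preserved.

**Step 3: cutting off.** Fix a smooth function $\chi_*:\mathbb R\to[0,1]$ equal to $1$ on $(-\infty,1]$ and to $0$ on $[2,\infty)$. For a large power of two $T$, put $\chi(k)=\chi_T(k)=\chi_*(k/T)$. Its $e$-th differences are $O(T^{-e})$. Write $\chi\odot V$ for the series with coefficients $\chi(k)V[k]$. Constants below do not depend on $T$, $k$ or the scale $s$.

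*Claim: there are $\xi^T\in\mathbb R[z,1/w]^d$, converging to $q\xi$ locally uniformly in the unit disk, whose errors*

$$E^T=B\xi^T-\chi\odot(S-\bar S^0)$$

*satisfy the following.*

- *(E1) $E^T[k]=0$ for $k\le T$.*
- *(E2) For $i\in I_-$ and $k>T$, $|E_i^T[k]|\le CTk^{-j_i-1}$.*
- *(E3) For $i\in I_+$, $E^T_i[k]=0$ for $k>3T$, and $\max_k|E_i^T[k]|=o(T^{-j_i})$.*

We split $g$ into frequency bands, as in Littlewood–Paley theory. Each band is cut off in its own coordinates, chosen by the usual rule of maximal volume.

*Filters.* Call a set $\mathcal B$ of $d$ rows a *basis* if $\det B_{\mathcal B}\ne0$. Fix an integer $K>2\max|j_i|$. Require also that $K$ exceed the absolute value of the order at $1$ of every nonzero entry of every $BB_{\mathcal B}^{-1}$. Put

$$a_s=\frac{1+z+\dots+z^{s-1}}s,\qquad \kappa_s=1-(1-a_s^K)^K,\qquad \psi_s=\kappa_s-\kappa_{2s}.$$

These are polynomials of degree at most $2K^2s$, bounded on the unit disk uniformly in $s$. Moreover,

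$$(w^e\kappa_s)[k]=O(s^{-e-1})\quad(0\le e<K),\qquad (w^e\psi_s)[k]=O(s^{-e-1})\quad(|e|<K). \tag{7}$$

Indeed, $\kappa_s$ is a fixed linear combination of powers $a_s^m$ with $m\ge K$. The absolute values of the coefficients of $wa_s$ sum to $2/s$, and every positive power of $a_s$ has coefficients at most $1/s$. This covers $e\ge0$. For $e<0$, note that $w^K$ divides $\psi_s$, and that each division by $w$ sums $O(s)$ coefficients.

Let $T'=T/c_0$, where $c_0\ge4K^2$ is a fixed power of two. Since $\kappa_1=1$,

$$1=\kappa_{T'}+\sum_{s=1,2,4,\dots,T'/2}\psi_s. \tag{8}$$

*The bands $\psi_s$.* Define weights

$$W_i=T^{1-j_i}\quad(i\in I_-),\qquad W_i=T^{-j_i}+\sum_{k\ge T/2}|g_i[k]|\quad(i\in I_+).$$

By (5), $\sum_{T/2\le k\le3T}|g_i[k]|\le CW_i$ for all $i$. By (6), $W_i=o(T^{1-j_i})$ on $I_+$.

For each $s$ choose a basis $\mathcal B$ that maximizes

$$s^{-\operatorname{ord}_1\det B_{\mathcal B}}\Big/\prod_{l\in\mathcal B}W_l .$$

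If the $(i,l)$ entry of $BB_{\mathcal B}^{-1}$ is nonzero with order $e$ at $1$, then Cramer's rule and maximality give $s^{-e}\le W_i/W_l$. The product of that entry with $q$ is $w^e$ times a polynomial from a fixed finite list.

By (7), $\Psi=\psi_sqBB_{\mathcal B}^{-1}$ is therefore a polynomial matrix of degree at most $\min(Cs,T/2)$, with

$$|\Psi_{il}[t]|\le \frac{CW_i}{sW_l}.$$

Define $\xi_s=\psi_sqB_{\mathcal B}^{-1}(\chi\odot g_{\mathcal B})$. Since $\Psi g_{\mathcal B}=\psi_sqg$,

$$\bigl(B\xi_s-\chi\odot(\psi_sqg)\bigr)_i[k]=\sum_{l\in\mathcal B}\sum_t\Psi_{il}[t]\,\bigl(\chi(k-t)-\chi(k)\bigr)\,g_l[k-t].$$

This vanishes unless $T<k\le3T$, and then $T/2\le k-t\le3T$. The difference of the values of $\chi$ is at most $Ct/T$. For a fixed $t\ge1$, only scales $s\ge t/C$ contribute, and the sum of $t/s$ over these powers of two is bounded. So the total error of all these bands in row $i$ is at most

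$$\frac CT\sum_l\frac{W_i}{W_l}\sum_{T/2\le k'\le3T}|g_l[k']|=O(W_i/T).$$

This error satisfies (E1)–(E3).

*The band $\kappa_{T'}$.* Put $Z=\kappa_{T'}G$. Uniformly for $k\le3T$ and $0\le e\le\max|j_i|$,

$$(w^eZ_i)[k]=O(T^{-e})\quad(i\in I_-),\qquad (w^eZ_i)[k]=o(T^{-e})\quad(i\in I_+). \tag{9}$$

For $I_-$, apply (7) and (5) to $(w^{e-j_i}\kappa_{T'})g_i$. For $I_+$, apply (7) to $(w^e\kappa_{T'})G_i$ and use $\sum_{k\le3T}|G_i[k]|=o(T)$. The same bounds hold for $qZ$.

Define $\xi_*=qw\widetilde B_{\mathcal B_0}^{-1}(\chi\odot Z_{\mathcal B_0})$. The matrix $q\Pi$ is polynomial, and $q\Pi Z_{\mathcal B_0}=qZ$. Hence the $i$-th component of $B\xi_*-\chi\odot(\kappa_{T'}qg)$ is

$$\sigma_i\bigl(\chi\odot(qZ_i)+\Omega_i\bigr)-\chi\odot(\sigma_iqZ_i), \tag{10}$$

where

$$\Omega[k]=\sum_t(q\Pi)[t]\,\bigl(\chi(k-t)-\chi(k)\bigr)\,Z_{\mathcal B_0}[k-t].$$

The series $\Omega$ is supported in $T<k\le2T+O(1)$. By (9) and the Leibniz rule for differences, $(w^e\Omega)[k]=O(T^{-1-e})$ for $0\le e\le\max|j_i|$.

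The coefficients of (10) vanish for $k\le T$, which is (E1). For $i\in I_+$, multiplication by $\sigma_i$ is a $j_i$-th difference up to sign. By (9) and the Leibniz rule, every term of (10) is $o(T^{-j_i})$ and vanishes beyond $3T$. This is (E3).

For $i\in I_-$, the bracket in (10) has bounded coefficients supported in $[0,3T]$. Its product with $w^{j_i}$ has coefficients $O(Tk^{-j_i-1})$ for $k>T$. The last term of (10) is $O(T^{-j_i})$ and vanishes beyond $2T$. This is (E2).

*Summing the bands.* Put $\xi^T=\xi_*+\sum_s\xi_s$, which lies in $\mathbb R[z,1/w]^d$. By (8), its error satisfies (E1)–(E3).

If $\chi$ were replaced by $1$, the same formulas would give $q\xi$. On a disk $|z|\le r<1$, Cauchy's estimates make $(1-\chi)\odot g$ and $(1-\chi)\odot Z$ exponentially small in $T$. They enter through $O(\log T)$ terms whose multipliers are uniformly bounded on that disk. So $\xi^T\to q\xi$ there, and the claim is proved.

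**Step 4: restoring positivity.** Put $b=\bar u^0-\bar u^1$ and $v=Bb$. For $i\in I_+$, the component $v_i$ is a polynomial of the form $(-w)^{j_i-1}(y_i^1+O(w))$. Let

$$\gamma_T=\sum_k T^{-1}(1-1/T)^kz^k .$$

Its coefficients sum to $1$, and its only pole is $z_T=T/(T-1)$. For $i\in I_+$, large $T$ and $k\ge\deg v_i$,

$$(v_i\gamma_T)[k]=v_i(z_T)\,T^{-1}(1-1/T)^k\ \ge\ c\,T^{-j_i}(1-1/T)^k \tag{11}$$

with $c>0$. For $i\in I_-$, (4) gives, uniformly in $T$,

$$|(v_i\gamma_T)[k]|\le C(k+1)^{-j_i}. \tag{12}$$

Fix $T_0$ so large that (11) applies and $1-1/T_0>\lambda$. Put $\mu_i(k)=k^{-j_i}$ on $I_-$ and $\mu_i(k)=(1-1/T_0)^k$ on $I_+$. Let $\hat u=\bar u^1+\beta b\gamma_{T_0}$ and $\hat S=f+B\hat u$, with a small fixed $\beta>0$.

By (4), (11) and (12), there are $c_1>0$ and $k_0\geq1$ such that

$$\hat S_i[k]\ge c_1\mu_i(k)\qquad\text{for all }i\text{ and all }k\ge k_0 .$$

Take $k_0\ge\deg v_i$ for all $i\in I_+$. By (4) and $y^0\ge0$, the negative part of $\bar S_i^0[k]$ is $o(\mu_i(k))$.

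Let $\langle\cdot\rangle$ denote the average over $T\in\{T_1,2T_1,\dots,2^{L-1}T_1\}$, where $T_1>\max(T_0,k_0)$ is a power of two. Define

$$u'=(1-\eta)\bigl(\bar u^0+\langle\xi^T\rangle\bigr)+\eta\hat u+\delta\,b\,\langle\gamma_T\rangle .$$

With $\bar\chi=\langle\chi_T\rangle$, the vector $S'=f+Bu'$ equals

$$(1-\eta)\Bigl(\bar\chi\odot S+(1-\bar\chi)\odot\bar S^0+\langle E^T\rangle\Bigr)+\eta\hat S+\delta\,v\,\langle\gamma_T\rangle .$$

Choose $\eta>0$ small, then $\delta>0$ small, then $L$ large, and finally $T_1$ large. Since $\xi^T\to u-\bar u^0$ and $|\gamma_T|\le1$ on the unit disk, $u'$ approximates $u$ as closely as required.

For $k<k_0$ we have $S'[k]=S[k]+O(\eta+\delta)>0$. Now let $k\ge k_0$. The term $\bar\chi\odot S$ is nonnegative, and $\eta\hat S$ contributes at least $\eta c_1\mu_i(k)$. The term $(1-\bar\chi)\odot\bar S^0$ vanishes for $k\le T_1$, so it removes at most a quarter of this amount. The remaining terms are handled as follows.

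- For $i\in I_-$, (E1) and (E2) give
$$|\langle E_i^T\rangle[k]|\le\frac CL\sum_{T<k}Tk^{-j_i-1}\le\frac{2C}L\,\mu_i(k).$$
By (12), the last term of $S'$ is $O(\delta\mu_i(k))$. Each of these removes at most another quarter.

- For $i\in I_+$, (11) and (E3) give $\delta\,(v_i\gamma_T)[k]\ge|E^T_i[k]|$ for every $T\ge T_1$. So these two terms together contribute a nonnegative amount.

Thus $S'$ is positive, and $S_i'[k]\ge\eta c_1\mu_i(k)/4$ for $k\ge k_0$.

Finally, $u'$ is rational, with poles only at $1$ and at points $z_T>1$. For $i\in I_-$, the lower bound forces $S_i'$ to have a pole at $1$, and this is its only singularity in the closed unit disk. For $i\in I_+$, $S_i'$ is a polynomial plus a linear combination of $\bar S_i^0$, $\bar S_i^1$ and the series $v_i\gamma_T$, including $T=T_0$. Its unique nearest singularity is the simple pole $z_T$ for the largest $T$ used. So every component of $S'$ is tame.

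This proves Prop. B.3, and with it Thm. 4.1. ∎
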